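\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rg}{r_{\rm G}}
\newcommand{\rsg}{r_{\rm SG}}

\title{A minimax transductive Dantzig Selector\\for every pair of designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse linear model is observed on a design $X$ and has to be predicted on a design $Z$.
Alquier and Hebiri proved Sparsity Inequalities for this problem when the two designs have the
same kernel or nearly equal Gram matrices. We remove both conditions. For every pair $(X,Z)$ we
give a Dantzig Selector whose error is governed by a randomized modulus of continuity, and we
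prove that no estimator does better on $\ell_1$ neighborhoods of sparse vectors. The match is up
to a numerical constant for sub-Gaussian noise, and up to the square root of a logarithm for
Gaussian noise. When $X$ is incoherent, the estimator is also minimax up to logarithms on exactly
sparse vectors, for every $Z$. In an example, it improves by a power of the sparsity on the
earlier bounds and on every estimator of the parameter that ignores $Z$. The price is
computational: the number of constraints is not polynomial in general.
\end{abstract}

\tableofcontents

\section{Introduction}

In many regression problems, the points where predictions will be needed are known in advance,
and they need not look like the labeled points. We study this situation in the linear model
\[
Y=X\beta^*+\varepsilon .
\]
Here $X$ is a deterministic $n\times p$ matrix, $p\ge2$, whose columns satisfy $\|X_j\|_2^2=n$,
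and $\beta^*\in\R^p$ is unknown. The noise is called \emph{Gaussian} if
$\varepsilon\sim\mathcal N(0,\sigma^2I)$, and \emph{sub-Gaussian} if
$\E e^{h'\varepsilon}\le e^{\sigma^2\|h\|_2^2/2}$ for all $h\in\R^n$. In the second case the
coordinates may be dependent. We fix a known $\sigma>0$ and a level $0<\eta\le1/4$.

The LASSO \cite{Tib} and the Dantzig Selector \cite{CT} estimate $X\beta^*$ at the rate
$\sigma^2s\log(p)/n$ when $\beta^*$ has $s$ nonzero coordinates and $X$ satisfies a restricted
eigenvalue assumption \cite{BRT}. The transductive problem of Vapnik \cite{Vap} is to estimate
$Z\beta^*$ instead, for a given nonzero $m\times p$ matrix $Z$. We put $A=Z/\sqrt m$, so that the
mean squared error on these points is $\|A(\hat\beta-\beta^*)\|_2^2$. Alquier and Hebiri \cite{AH}
moved the restricted eigenvalue assumption from $X$ to $Z$.

\begin{description}
\item[Assumption $H'(S,x)$:] there is $c>0$ such that $\|A\alpha\|_2^2\ge c\|\alpha_S\|_2^2$
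whenever $\|\alpha_{S^c}\|_1\le x\|\alpha_S\|_1$.
\end{description}

Their main result \cite[Theorem 4.1]{AH} assumes $H'(S,1)$ at the support $S$ of $\beta^*$, and
\begin{equation}\label{old}
\sup_{\|u\|_1\le\|\beta^*\|_1}\Big\|\Big(X'X-\frac nmZ'Z\Big)u\Big\|_\infty
<\frac{\sigma}{10}\sqrt{2n\log(p/\eta)} .
\end{equation}
It bounds the squared error by a multiple of $\sigma^2s\log(p/\eta)/(nc)$. Their Theorems 3.3
and 3.4 give another bound when $\ker X=\ker Z$. These conditions are sufficient only, and
\eqref{old} fails for large signals unless the two normalized Gram matrices are equal.

Later work treats labeled and unlabeled points with a common distribution. Bellec, Dalalyan,
Grappin and Paris \cite{BDGP} prove oracle inequalities for bounded labels, and Rudelson and Zhou
\cite{RZ} transfer restricted eigenvalues from a population to a sample. Optimality for a
\emph{given} pair $(X,Z)$ is known in special cases. Donoho \cite{Don} treats a single point and a
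convex parameter set. For $Z=X$, Zhang \cite{Zha} attains the minimax risk on $\ell_1$ balls
within a factor $\log p$, and Neykov \cite{Ney}, following Le Cam and Birg\'e \cite{Bir}, finds
its order on bounded convex sets. The closest work is that of Juditsky and Nemirovski
\cite{JN18,JN20}. They allow arbitrary $X$ and $Z$, and prove that efficiently computable
estimators are minimax up to logarithms on intersections of ellipsoids and related sets. To our
knowledge, no such result was available for $\ell_1$ balls or sparse vectors with a general pair
$(X,Z)$.

We provide one here. Theorem~\ref{main} replaces \eqref{old} by a condition that does not involve
the size of $\beta^*$ and that is necessary for a Sparsity Inequality to hold around sparse
vectors. It gives the optimal rate whether or not this rate is the usual one, and it contains the
bounds of \cite[Theorem 4.1]{AH} up to numerical constants. On the way, we determine within one
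logarithm the Gaussian minimax squared error for every $X$, every $Z$ and every compact symmetric
convex parameter set.

Section~\ref{prelim} describes the family of estimators. Section~\ref{general} treats a general
parameter set. Section~\ref{sparse} contains the main result and an example. The proofs are
gathered in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

We keep the geometric viewpoint of \cite{AH}: a Dantzig Selector is a point of smallest $\ell_1$
norm in a confidence region. For a matrix $W$ with $n$ rows, let
\begin{equation}\label{DS}
\tilde\beta_W\in\arg\min\big\{\|\beta\|_1:\ \|W'(Y-X\beta)\|_\infty\le1\big\}.
\end{equation}
Regions of this form define the polyhedral estimates of \cite{JN20}, where the columns of $W$ are
called contrasts. We say that $W$ is \emph{valid at level $\eta$} if
$\PP(\|W'\varepsilon\|_\infty>1)\le\eta$ for every sub-Gaussian noise. For instance, put
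\[
\ell=\log(2p/\eta^2),\qquad\lambda=\sigma\sqrt{2n\ell}.
\]
By a union bound, $X/\lambda$ is valid at level $\eta^2$. It gives the usual Dantzig Selector.
The selector of \cite[Theorem 3.4]{AH} uses the rescaled columns of $X(X'X)^+Z'Z$. We will choose
$W$ optimally as a function of $(X,Z)$.

We compare the result with all estimators. An estimator $\hat z$ of $A\beta^*$ \emph{has error $r$
on} $\Theta\subset\R^p$ if
\[
\PP(\|\hat z-A\beta^*\|_2\le r)\ge1-\eta\qquad\text{for all }\beta^*\in\Theta .
\]
It may use $X$, $Z$ and $\Theta$. We write $\rg(\Theta)$ for the infimum of the achievable errors
under Gaussian noise, and $\rsg(\Theta)$ when the inequality is required for every sub-Gaussian
noise. Thus $\rg\le\rsg$, and both are unchanged by a translation of $\Theta$.

\section{The case of a general parameter set}\label{general}

In this section $K\subset\R^p$ is nonempty, compact and \emph{balanced}: $tK\subset K$ for
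$|t|\le1$. The normalization of $X$ is not used.

\subsection{Definition of the moduli}

\begin{dfn}
The randomized modulus $\rho(K)=\rho(K,\eta)$ is the supremum of the $r\ge0$ for which some random
vector $V\in K$ satisfies $\|AV\|_2\ge r$ almost surely and
\begin{equation}\label{hidden}
\E\cosh(h'XV)\le\eta^{-1}e^{\sigma^2\|h\|_2^2/2}\qquad\text{for all }h\in\R^n .
\end{equation}
\end{dfn}

Condition \eqref{hidden} says that $XV$ looks like noise to every linear statistic. The second
modulus involves only finite configurations.

\begin{dfn}
The packing modulus $\psi(K)$ is the supremum of the $d\ge0$ for which there are $k\ge1$ and points
$v_0=0,v_1,\dots,v_k$ of $K$ such that
\begin{equation}\label{pack}
\|Xv_i\|_2^2\le\sigma^2\log(k/\eta)\ \text{ for all }i,\qquad
\|A(v_i-v_j)\|_2\ge d\ \text{ for all }i\ne j .
\end{equation}
\end{dfn}

Keeping only $k=1$ gives the modulus of continuity used in \cite{Don}.

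\subsection{Theoretical results}

\begin{thm}\label{thmSG}
For every $r>\rho(K)$ there is a matrix $W$, valid at level $\eta$, such that
\begin{equation}\label{sep}
v\in K\ \text{ and }\ \|W'Xv\|_\infty\le1\quad\Longrightarrow\quad\|Av\|_2<r .
\end{equation}
Consequently $\rsg(\Theta)\le2\rho(K)$ for every closed $\Theta$ with $\Theta-\Theta\subset2K$.
Conversely, $\rsg(K)\ge\rho(K)/6$.
\end{thm}

No convexity is needed. For the sets $K_s=\{\|\beta\|_0\le s,\ \|\beta\|_1\le R\}$ we get, with no
assumption on $X$ or $Z$,
\[
\rho(K_s)/6\le\rsg(K_s)\le2\rho(K_{2s}).
\]
The lower bound uses a noise distribution built for the purpose. The next result shows that, on
convex sets, Gaussian noise is almost as hard. Put
\[
L=3+\log_2{\rm rank}(Z).
\]

\begin{thm}\label{thmG}
If $K$ is moreover convex, then
\[
\psi(K)/4\le\rg(K)\le\rsg(K)\le2\rho(K)\le2\sqrt{20L}\;\psi(K).
\]
\end{thm}

When $Z$ has one row, this recovers the rate of \cite{Don}. We do not know whether the factor
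$\sqrt L$ is needed between $\rg$ and $\rho$.

\section{The case of sparse vectors}\label{sparse}

\subsection{Main result}

Let $B_1$ be the unit $\ell_1$ ball, and write $\rho(R)=\rho(RB_1)$ and $\psi(R)=\psi(RB_1)$. By
scaling, $\rho(R)$ is nondecreasing and $\rho(R)/R$ is nonincreasing. The condition that replaces
\eqref{old} is
\begin{equation}\label{new}
\rho(R)\le\frac R5\sqrt{\frac cs}.
\end{equation}

\begin{thm}\label{main}
Let $X$ and $Z$ be arbitrary, and let $\mathcal R$ be a set of at most $1/\eta-1$ positive radii.
There is a matrix $W$, depending only on $(X,Z,\sigma,\eta,\mathcal R)$, with the following
property. For every $\beta^*$ and every sub-Gaussian noise, with probability at least $1-\eta$,
the error $\Delta=\tilde\beta_W-\beta^*$ satisfies, for all $R\in\mathcal R$,
\begin{equation}\label{master}
\|A\Delta\|_2\le3\rho(R)\max\Big\{1,\frac{\|\Delta\|_1}{2R}\Big\}.
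\end{equation}
On the same event the following statements hold, where $s=|S|\ge1$.
\begin{itemize}
\item[(a)] If $\|\beta^*\|_1\le R$, then $\|A\Delta\|_2\le3\rho(R)$.
\item[(b)] If $\beta^*_{S^c}=0$, and $H'(S,1)$ and \eqref{new} hold, then
\[
\frac1m\|Z\Delta\|_2^2\le9\rho(R)^2,\qquad\|\Delta\|_1\le2R .
\]
\item[(c)] If $\|\beta^*_{S^c}\|_1\le R$, and $H'(S,2)$ and \eqref{new} hold, then
$\|A\Delta\|_2\le9\rho(R)$ and $\|\Delta\|_1\le6R$.
\item[(d)] If $\beta^*_{S^c}=0$, and $H'(S,1)$ and \eqref{old} hold, then
\[
\frac1m\|Z\Delta\|_2^2\le\frac{39\,\sigma^2s\ell}{nc},\qquad
\|\Delta\|_1\le\frac{13\,\sigma s}{c}\sqrt{\frac\ell n}.
\]
\end{itemize}
Conversely, for every $\beta^\circ\in\R^p$ and every $R>0$,
\begin{equation}\label{converse}
\rsg(\beta^\circ+RB_1)\ge\frac{\rho(R)}6,\qquad
\rg(\beta^\circ+RB_1)\ge\frac{\rho(R)}{18\sqrt L}.
\end{equation}
\end{thm}

Since $\ell\le2\log(p/\eta)$, part (d) gives the bounds of \cite[Theorem 4.1]{AH} up to numerical
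constants. Parts (a) to (c) assume no closeness between $X$ and $Z$, and \eqref{converse} shows
that (a) and (c) cannot be improved, for any pair of designs. A dyadic set $\mathcal R$ loses at
most a factor $2$ over the range it covers, so $s$ and $c$ need not be known.

Let us explain why \eqref{new} is necessary. Fix a target error $r$, and put
$R=30r\sqrt{s/c}$, which is the order of the $\ell_1$ error that goes with $r$. Suppose that some
estimator has error $r$ under sub-Gaussian noise on a single $\ell_1$ ball of radius $R$. Then
$\rho(R)\le6r$ by \eqref{converse}, so \eqref{new} holds. If $R\in\mathcal R$, then
$\tilde\beta_W$ has error $18r$ at every vector covered by (b), however large, and error $54r$ at
every vector covered by (c). For $r^2$ of order $\sigma^2s\log(p/\eta)/(nc)$, this characterizes
the pairs $(X,Z)$ for which the Sparsity Inequality holds around sparse vectors.

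The lower bounds \eqref{converse} allow approximately sparse vectors. When $X$ is incoherent,
exact sparsity does not help, and Assumption $H'$ can be dropped. Let $\Theta_s$ be the set of all
$s$-sparse vectors.

\begin{thm}\label{exact}
Let $4\le s\le p$, assume that $|X_j'X_l|\le n/s^2$ for $j\ne l$, and put $R_0=\sigma s/\sqrt n$.
For every $Z$,
\[
\rg(\Theta_s)\ge\psi(R_0)/550 .
\]
If $R_0\in\mathcal R$, the estimator of Theorem~\ref{main} has error
$76\sqrt{\ell L}\,\psi(R_0)$ on $\Theta_s$.
\end{thm}

For orthogonal $X$, this determines up to logarithms the minimax rate for an arbitrary linear
image of a sparse Gaussian mean. The sum of the coordinates is treated, with the sharp logarithm,
in \cite{CL,CCT}.

\begin{rmk}
The matrix $W$ does not depend on the labels, and once it is known \eqref{DS} is a linear program.
But we have no polynomial bound on its number of columns, and no polynomial-time method to find
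it. In this respect our result is weaker than \cite{AH} and \cite{JN20}. In the example below,
$p+1$ explicit contrasts are enough.
\end{rmk}

\subsection{An example: orthogonal labeled points, equicorrelated targets}

Let $X'X=nI$, $m\ge2n$, $s=\lceil p^{2/3}\rceil$ and $\gamma=s/p$. For $\zeta\in\{-1,1\}^p$, let
$Z_\zeta$ satisfy
\[
\frac1mZ_\zeta'Z_\zeta=\Sigma_\zeta:=\frac{I+\gamma\zeta\zeta'}{1+\gamma}.
\]
Since $m\Sigma_\zeta\succeq nI$ and $m-n\ge p$, the first $n$ rows of $Z_\zeta$ can be taken equal
to $X$, as in \cite{AH}. Assumption $H'$ holds for all $S$ and $x$ with $c=1/2$.

Condition \eqref{old} requires $\|\beta^*\|_1$ to be at most of order
$\sigma\sqrt{s\log(p/\eta)/n}$. For large $s$ this excludes even $s$ coefficients of size
$\sigma/\sqrt n$. Theorems 3.3 and 3.4 of \cite{AH} give a squared error proportional to
$\sum_{j\in S}(\Sigma_\zeta^2)_{jj}\ge s^3/(4p)$, that is, of order
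$\sigma^2s^{3/2}\log(p/\eta)/n$.

\begin{prop}\label{example}
\begin{itemize}
\item[(i)] With $p+1$ contrasts depending on $\zeta$, the estimator \eqref{DS} satisfies, for every
$\beta^*\in\Theta_s$ and with probability at least $1-\eta$,
\[
\frac1m\|Z_\zeta(\tilde\beta_W-\beta^*)\|_2^2\le\frac{24\sigma^2s}{n}\log\frac{2(p+1)}\eta .
\]
For a suitable radius, the estimator of Theorem~\ref{main} has an error of the same order.
\item[(ii)] Let the noise be Gaussian and $p$ larger than a numerical constant. For every
estimator $\hat\beta(X,Y)$ there are $\zeta$ and $\beta^*\in\Theta_s$ such that, with probability
at least $0.4$,
\[
\frac1m\|Z_\zeta(\hat\beta-\beta^*)\|_2^2\ge\frac{\sigma^2p}{80000\,n}.
\]
\end{itemize}
\end{prop}

As $p$ is of order $s^{3/2}$, knowing $Z$ gains a factor $\sqrt s/\log(p/\eta)$ over every
estimator of $\beta^*$ that ignores it, including the LASSO and best subset selection. Tripuraneni
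and Mackey \cite{TM} showed a benefit of transduction at a single test point over the LASSO and
ridge regression. Part (ii) rests on the tension between bias and variance for sparse means
studied in \cite{DSH}.

\section{Conclusion}

The conditions linking $X$ and $Z$ in the transductive Sparsity Inequalities can be replaced by
one quantity, which is defined for every pair of designs and is also a lower bound for every
estimator. A Dantzig Selector attains it once its contrasts are adapted to $Z$. It remains to
decide whether the factor $\sqrt L$ is needed under Gaussian noise, and for which pairs optimal
contrasts can be found in polynomial time.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{thmSG}}

The region is built by Robbins' method of mixtures \cite{Rob}. The duality that selects the mixture
is analogous to the one between spread measures and weakly small sets in \cite{Tal10}.

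\begin{proof}[Construction of $W$]
Let $B=\{v\in K:\|Av\|_2\ge r\}$, a compact set. If it is empty, take $W=0$. Otherwise put
\[
f_h(u)=e^{-\sigma^2\|h\|_2^2/2}\cosh(h'u),\qquad h,u\in\R^n .
\]
We claim that some finite convex combination $\Phi$ of the $f_h$ satisfies $\Phi(Xv)>1/\eta$ for
all $v\in B$.

Suppose not. In $C(B)$, the convex hull of the functions $v\mapsto f_h(Xv)$ is then disjoint from
the open convex set $\{f:\min f>1/\eta\}$. The Hahn--Banach and Riesz theorems give a nonzero signed
measure $\mu$ on $B$ such that $\int f_h(Xv)\,d\mu(v)\le\int f\,d\mu$ for all $h$ and all
$f>1/\eta$. Adding large nonnegative functions to $f$ shows that $\mu\ge0$, so we may take $\mu$ to
be a probability measure. Letting $f$ decrease to $1/\eta$ shows that $V\sim\mu$ satisfies
\eqref{hidden}. This contradicts $r>\rho(K)$ and proves the claim.

The set $\mathcal C=\{u:\Phi(u)\le1/\eta\}$ is closed, convex and symmetric, and it contains $0$.
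For a sub-Gaussian noise $\E\Phi(\varepsilon)\le1$, so
$\PP(\varepsilon\notin\mathcal C)\le\eta$. For each $v\in B$ we have $Xv\notin\mathcal C$, so there
is $w$ with $|w'u|\le1$ on $\mathcal C$ and $w'Xv>1$. By compactness, finitely many such $w$ serve
for all $v\in B$. Take them as the columns of $W$. This matrix is valid at level $\eta$ and
satisfies \eqref{sep}.

Now let $\hat\beta$ be a measurably chosen point of $\Theta$ with
$\|W'(Y-X\hat\beta)\|_\infty\le1$. On the event $\|W'\varepsilon\|_\infty\le1$ such a point exists,
and \eqref{sep} applies to $v=(\hat\beta-\beta^*)/2$. So $A\hat\beta$ has error $2r$ on $\Theta$.
\end{proof}

\begin{proof}[Lower bound]
Let $V\in K$ satisfy \eqref{hidden} and $\|AV\|_2\ge r>0$. Let $\xi$ be independent of $V$, equal
to $1$ and to $-1$ with probability $\eta$ each, and to $0$ otherwise. Put
$\varepsilon=\xi XV/3$. Then
\[
\E e^{h'\varepsilon}=1+2\eta\,\E\big[\cosh(h'XV/3)-1\big].
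\]
Write $t=\sigma\|h\|_2$ and recall that $\cosh(ax)-1\le a^2\cosh x$ for $|a|\le1$. If $0<t\le1$,
take $a=t/3$ and apply \eqref{hidden} to $h/t$. This bounds the expectation by
$1+2\sqrt e\,t^2/9\le e^{t^2/2}$. If $t\ge1$, take $a=1/3$. This bounds it by
$1+\frac29e^{t^2/2}\le e^{t^2/2}$. So $\varepsilon$ is sub-Gaussian.

Suppose that $\hat z$ has error $r'<r/6$ on $K$ for every sub-Gaussian noise. The zero noise is
sub-Gaussian. So if $v\in K$ and $\|Av\|_2\ge r$, the input $Y=\pm Xv/3$ gives
$\|\hat z\|_2\ge r/3-r'>r'$ with probability at least $1-\eta$. For $\beta^*=0$ and the noise above,
the estimator therefore fails with probability at least $2\eta(1-\eta)>\eta$, a contradiction.
\end{proof}

\subsection{A useful Lemma}

Assume that $K$ is convex, write $\psi=\psi(K)$, and for $k\ge1$ let
\[
K^{(k)}=\{v\in K:\|Xv\|_2^2\le8\sigma^2\log(k/\eta)\}.
\]

\begin{lemma}\label{useful}
\begin{itemize}
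\item[(i)] The set $AK^{(k)}$ is covered by at most $k$ closed balls of radius $\sqrt8\,\psi$, one
of which is centered at $0$.
\item[(ii)] Let $V\in K$ satisfy \eqref{hidden} and let $F$ be an event of positive probability.
Then $v_F=\E[V|F]$ belongs to $K$, and
$\|Xv_F\|_2^2\le2\sigma^2\log\big(2/(\eta\PP(F))\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Starting from $0$, choose points of $K^{(k)}$ whose images under $A$ are more than
$\sqrt8\,\psi$ apart, for as long as possible. If we obtained $k+1$ points, dividing them by
$\sqrt8$ would contradict the definition of $\psi$. So the process stops with at most $k$ points,
and their images are the required centers.

(ii) The set $K$ is closed and convex, so $v_F\in K$. By Jensen's inequality,
\[
\tfrac12\PP(F)\,e^{h'Xv_F}\le\E\cosh(h'XV)\le\eta^{-1}e^{\sigma^2\|h\|_2^2/2}.
\]
Take $h=Xv_F/\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmG}}

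The middle inequalities follow from Theorem~\ref{thmSG}, since $K-K=2K$.

\begin{proof}[Proof that $\psi/4\le\rg(K)$]
This is a classical multiple testing argument. Take $v_0,\dots,v_k$ as in \eqref{pack}, and suppose
that $\hat z$ has error $r<d/4$ on $K$. Let $P_i$ be the law of $Y$ for $\beta^*=v_i/2$. The events
$E_i=\{\|\hat z-Av_i/2\|_2\le r\}$ are disjoint, and $P_i(E_i)\ge1-\eta$. In particular
$\sum_{i\ge1}P_0(E_i)\le\eta$, so $P_0(E_i)\le\eta/k$ for some $i\ge1$. By the Cauchy--Schwarz
inequality,
\[
\frac9{16}\le P_i(E_i)^2\le P_0(E_i)\exp\Big(\frac{\|Xv_i\|_2^2}{4\sigma^2}\Big)
\le\Big(\frac\eta k\Big)^{3/4}\le4^{-3/4},
\]
which is false.
\end{proof}

\begin{proof}[Proof that $\rho(K)^2\le20L\psi^2$]
We use partitions of doubly exponential sizes, as in the generic chaining \cite{Tal14}. We build
them from the finest to the coarsest, and average over each cell before coarsening.

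Let $V\in K$ satisfy \eqref{hidden} and $\|AV\|_2\ge r>0$. Replacing $V$ by $rV/\|AV\|_2$ keeps it
in $K$ and preserves \eqref{hidden}, so we may assume $\|AV\|_2=r$. Let $q={\rm rank}(A)$ and
$M_i=4^{2^i}$. Let $I$ be the least integer with $M_I\ge5^q$, so that $I+1\le L$.

We define partitions $\mathcal P_I,\dots,\mathcal P_0$ of the probability space, each coarser than
the one before, with $|\mathcal P_i|\le M_i$. Write $V_i=\E[V|\mathcal P_i]$, and note that
$\|AV_i\|_2\le r$.

The sphere of radius $r$ in the range of $A$ is covered by $5^q$ balls of radius $r/2$. Let
$\mathcal P_I$ record the first ball that contains $AV$. A conditional mean minimizes the mean
squared distance, so
\begin{equation}\label{top}
\E\|A(V-V_I)\|_2^2\le r^2/4 .
\end{equation}

Suppose that $\mathcal P_i$ is defined. Put $k=M_{i-1}=\sqrt{M_i}$ if $i\ge1$, and $k=1$ if $i=0$.
In both cases $2M_i^2/\eta\le(k/\eta)^4$, because $\eta^{-3}\ge64$. Call a cell $F$ heavy if
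$\PP(F)\ge M_i^{-2}$. For a heavy cell, Lemma~\ref{useful}(ii) gives $v_F\in K^{(k)}$. We assign to
it a center $z_F$ from Lemma~\ref{useful}(i) with $\|Av_F-z_F\|_2\le\sqrt8\,\psi$. To the other
cells, whose total probability is at most $1/M_i$, we assign $z_F=0$. The resulting random center
$z$ takes at most $k$ values, and
\begin{equation}\label{step}
\E\|AV_i-z\|_2^2\le8\psi^2+r^2/M_i .
\end{equation}
If $i\ge1$, let $\mathcal P_{i-1}$ merge the cells that have the same center. Then $z$ is
$\mathcal P_{i-1}$-measurable, so $\E\|A(V_i-V_{i-1})\|_2^2$ is at most the left side of
\eqref{step}. If $i=0$, then $z=0$ and \eqref{step} bounds $\E\|AV_0\|_2^2$.

The sequence $AV_0,\dots,AV_I,AV$ is a martingale, so its increments are orthogonal. By
\eqref{top}, \eqref{step} and $\sum_{i\ge0}1/M_i\le1/3$,
\begin{align*}
r^2&=\E\|AV_0\|_2^2+\sum_{i=1}^I\E\|A(V_i-V_{i-1})\|_2^2+\E\|A(V-V_I)\|_2^2\\
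&\le8L\psi^2+\frac{r^2}3+\frac{r^2}4 .
\end{align*}
Hence $r^2\le\frac{96}5L\psi^2\le20L\psi^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
We first check that $\rho(K,\eta^2)\le\sqrt2\,\rho(K,\eta)$. Let $V$ satisfy \eqref{hidden} at level
$\eta^2$. Multiplying it by an independent random sign, we may assume that it is symmetric. Then
\[
\E\cosh(h'XV/\sqrt2)=\E e^{h'XV/\sqrt2}\le\big(\E e^{\sqrt2\,h'XV}\big)^{1/2}
\le\eta^{-1}e^{\sigma^2\|h\|_2^2/2},
\]
so $V/\sqrt2$ satisfies \eqref{hidden} at level $\eta$.

Since $Z\ne0$, we have $\rho(R)>0$, and thus $\frac32\rho(R)>\rho(RB_1,\eta^2)$. For each
$R\in\mathcal R$, Theorem~\ref{thmSG} gives a matrix $W_R$, valid at level $\eta^2$, that satisfies
\eqref{sep} with $K=RB_1$ and $r=\frac32\rho(R)$. Let $W$ consist of the columns of $X/\lambda$ and
of all the $W_R$. It is valid at level $(|\mathcal R|+1)\eta^2\le\eta$.

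We work on the event $\|W'\varepsilon\|_\infty\le1$. There $\beta^*$ is feasible in \eqref{DS}, so
\begin{equation}\label{basic}
\|\tilde\beta_W\|_1\le\|\beta^*\|_1,\qquad\|W'X\Delta\|_\infty\le2,\qquad
\|X'X\Delta\|_\infty\le2\lambda .
\end{equation}
The first inequality implies $\|\Delta\|_1\le2\|\beta^*\|_1$ and, for every $S$,
\begin{equation}\label{cone}
\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1+2\|\beta^*_{S^c}\|_1 .
\end{equation}
Applying \eqref{sep} to $v=\Delta/\max\{2,\|\Delta\|_1/R\}$ gives \eqref{master}, and (a) follows.

If $H'(S,x)$ holds and $\|\Delta_{S^c}\|_1\le x\|\Delta_S\|_1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{RE}
\|\Delta\|_1\le(1+x)\sqrt{s/c}\;\|A\Delta\|_2 .
\end{equation}
If moreover $x\le2$, \eqref{new} holds and $\|\Delta\|_1>2R$, then \eqref{master} yields
\[
\|\Delta\|_1\le3\sqrt{s/c}\cdot\frac{3\rho(R)}{2R}\|\Delta\|_1\le\frac9{10}\|\Delta\|_1,
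\]
which is impossible.

In case (b), \eqref{cone} gives the cone condition with $x=1$, so $\|\Delta\|_1\le2R$. In case (c),
suppose that $\|\Delta\|_1>6R$. Then \eqref{cone} forces $\|\Delta_S\|_1>2R$, and hence the cone
condition with $x=2$, which we have just excluded. So $\|\Delta\|_1\le6R$. In both cases
\eqref{master} gives the bound on $\|A\Delta\|_2$.

For (d) we argue as in \cite{AH}. Apply \eqref{old} to $u=\Delta/2$ and use \eqref{basic}. This
gives $n\|A'A\Delta\|_\infty\le2.2\lambda$, so $n\|A\Delta\|_2^2\le2.2\lambda\|\Delta\|_1$. With
\eqref{RE} for $x=1$, we get $\|A\Delta\|_2\le4.4(\lambda/n)\sqrt{s/c}$ and
$\|\Delta\|_1\le8.8\lambda s/(nc)$. These are the stated bounds.

Finally, \eqref{converse} follows from Theorems~\ref{thmSG} and~\ref{thmG} by translation, since
$4\sqrt{20}<18$.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}

\begin{proof}[Upper bound]
By \eqref{basic} and incoherence, $\|\Delta\|_\infty\le2\lambda/n+\|\Delta\|_1/s^2$. By
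\eqref{cone}, $\|\Delta\|_1\le2s\|\Delta\|_\infty$. As $s\ge4$, this gives
$\|\Delta\|_1\le8s\lambda/n=8\sqrt{2\ell}\,R_0$. By \eqref{master} and Theorem~\ref{thmG},
\[
\|A\Delta\|_2\le12\sqrt{2\ell}\,\rho(R_0)\le76\sqrt{\ell L}\,\psi(R_0).\qedhere
\]
\end{proof}

\begin{proof}[Lower bound]
Rescale $Y$ and $\beta^*$ so that $\sigma^2=n$ and $R_0=s$. Let $G=X'X/n$. Let $T$ index the $s$
largest columns of $A$, and put $\tau^2=\sum_{j\in T}\|A_j\|_2^2$. Suppose that $\hat z$ has error
$r>0$ on $\Theta_s$.

\emph{Step 1: $\tau\le4r$.} Draw $\beta^*$ from the standard Gaussian law on $\R^T$. Since
$G_{TT}\preceq2I$, the posterior is Gaussian with covariance at least $I/3$. Anderson's inequality
\cite{And} states that shifting a centered Gaussian vector cannot increase the probability of a
symmetric convex set. With $g$ standard Gaussian in $\R^T$, it gives
$3/4\le\PP(\|A_Tg\|_2^2\le3r^2)$. For $u>0$ we have
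$\E e^{-u\|A_Tg\|_2^2}\le(2u\tau^2)^{-1/2}$. By Markov's inequality with $u=1/(6r^2)$, the
probability is at most $\sqrt{3e}\,r/\tau$. So $\tau\le4r$.

\emph{Step 2: sparsifying a packing.} Take $v_0,\dots,v_k\in sB_1$ as in \eqref{pack}, and suppose
that $d>32(r+4\tau)$. The events $E_i=\{\|\hat z-Av_i/16\|_2\le r+4\tau\}$ are disjoint. Let $P_\beta$
be the law of $Y$ when $\beta^*=\beta$, and put $t=\log(k/\eta)\ge\log4$. As
$P_0(E_0)\ge1-\eta$, some $i\ge1$ has $P_0(E_i)\le e^{-t}$. By incoherence,
$\|v_i\|_2^2\le v_i'Gv_i+1\le2t$. So $\theta=v_i/16$ satisfies $\|\theta\|_1\le s/16$ and
$\|\theta\|_2^2\le t/128$.

We round $\theta$ at random, in the spirit of Maurey's method \cite{Pis}. Independently for each
$j$, let $\beta_j=\theta_j$ if $|\theta_j|\ge1$. Otherwise let $\beta_j={\rm sgn}(\theta_j)$ with
probability $|\theta_j|$, and $\beta_j=0$ with the remaining probability. Then $\E\beta=\theta$,
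$\E\|\beta\|_1\le s/16$ and $\|\beta\|_0\le\|\beta\|_1$. The variances of the $\beta_j$ are at most
$1$ and sum to at most $s$, so $\E\|A(\beta-\theta)\|_2^2\le\tau^2$. Hence the event
\[
F=\{\|\beta\|_1\le s/2,\ \|A(\beta-\theta)\|_2\le4\tau\}
\]
has probability at least $13/16$. On $F$ the vector $\beta$ is $s$-sparse, so $P_\beta(E_i)\ge3/4$.
The measure $Q=\E[\mathbf 1_FP_\beta]$ therefore satisfies $Q(E_i)\ge39/64$.

Let $(\bar\beta,\bar F)$ be an independent copy of $(\beta,F)$. On $F\cap\bar F$ we have
$\beta'G\bar\beta\le\beta'\bar\beta+1/4$. Also $\E e^{\beta_j\bar\beta_j}$ equals $e^{\theta_j^2}$ or
$1+(e-1)\theta_j^2$, so it is at most $e^{2\theta_j^2}$. Thus
\[
\int\Big(\frac{dQ}{dP_0}\Big)^2dP_0=\E\big[\mathbf 1_F\mathbf 1_{\bar F}\,e^{\beta'G\bar\beta}\big]
\le e^{1/4+t/64}.
\]
By the Cauchy--Schwarz inequality,
\[
0.37<Q(E_i)^2\le e^{1/4-63t/64}<0.33,
\]
a contradiction. Hence $\psi(R_0)\le32(r+4\tau)\le544r$.
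\end{proof}

\subsection{Proof of Proposition~\ref{example}}

\begin{proof}[Proof of (i)]
Let $\mu=\sigma\sqrt{2n\log(2(p+1)/\eta)}$ and $b=2\mu/n$. The contrasts $X_j/\mu$, $1\le j\le p$,
and $X\zeta/(\mu\sqrt p)$ form a matrix valid at level $\eta$. When $\beta^*$ is feasible, we have
$\|\Delta\|_\infty\le b$ and $|\zeta'\Delta|\le b\sqrt p$, so
\[
\Delta'\Sigma_\zeta\Delta\le b\|\Delta\|_1+sb^2 .
\]
For $\beta^*\in\Theta_s$, \eqref{cone} gives $\|\Delta\|_1\le2sb$. The bound is then $3sb^2$, as
claimed.

For $\beta^*\in RB_1$ the same inequality gives a squared error $2Rb+sb^2$. By \eqref{converse},
$\rho(R)^2\le36(2Rb+sb^2)$. So $R=Csb$ satisfies \eqref{new} for a large numerical constant $C$,
and Theorem~\ref{main}(b) gives a squared error of order $sb^2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Rescale so that $\sigma^2=n$. Then $y=X'Y/n\sim\mathcal N(\beta^*,I)$ is sufficient. Let the
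$\beta^*_j$ be independent Bernoulli variables with mean $q=s/(2p)$, and let $S$ be the support.
The posterior probabilities $w_j=\PP(\beta^*_j=1|Y)$ satisfy $w_j\le2qe^{y_j-1/2}$. Hence
$\E w_j^2=\E[\beta_j^*w_j]\le2eq^2$. Conditioning on $Y$, we get
\[
\E\Big[\mathbf 1\big\{\|\hat\beta\|_2\le\sqrt p/100\big\}\sum_{j\in S}|\hat\beta_j|\Big]
\le\frac{\sqrt p}{100}\,\E\|w\|_2\le\frac s{80}.
\]
By Chebyshev's inequality, $s/4\le|S|\le s$ with probability at least $0.9$ when $p$ is large. By
Markov's inequality, with probability at least $0.8$ this holds together with
\[
\|\hat\beta\|_2>\sqrt p/100\qquad\text{or}\qquad\sum_{j\in S}|\hat\beta_j|\le s/8 .
\]

Put $\Delta=\hat\beta-\beta^*$. In the first case, $\|\Delta\|_2\ge\sqrt p/100-\sqrt s\ge\sqrt p/200$
for large $p$. In the second, $|\sum_{j\in S}\Delta_j|\ge s/8$. Let $\zeta_j=1$ on $S$, and let the
other $\zeta_j$ be independent random signs. Since $\hat\beta$ does not depend on $\zeta$, the sum
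$\sum_{j\notin S}\zeta_j\Delta_j$ is conditionally symmetric. So in the second case, with
conditional probability at least $1/2$,
\[
\gamma(\zeta'\Delta)^2\ge\frac{s^3}{64p}\ge\frac p{64}.
\]
Altogether, with probability at least $0.4$ we have $\beta^*\in\Theta_s$ and
$\Delta'\Sigma_\zeta\Delta\ge p/80000$. Some fixed pair $(\beta^*,\zeta)$ with
$\beta^*\in\Theta_s$ must achieve this probability.
\end{proof}

\end{document}
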